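# CONVEX COMBINATION AND INERTIA BEYOND NONEXPANSIVE MAPPINGS: A CONVERGENCE BARRIER FOR PRESCRIBED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed point iterations built from convex combination, inertial and anchoring steps whose coefficients are chosen in advance. For every $\kappa\in(0,1)$, no such iteration on an infinite-dimensional Hilbert space converges weakly to a fixed point for all mappings that have one and satisfy
$$\|Tx-Ty\|\le\|x-y\|+\kappa\|(x-Tx)-(y-Ty)\|.$$
If the three terms are raised to any power $p>1$, an explicit Krasnosel'skiĭ–Mann type iteration converges strongly. More generally, consider a class that is defined by homogeneous quadratic two-point inequalities, has a common Lipschitz constant and contains the nonexpansive mappings. In infinite dimension, it admits a weakly convergent prescribed iteration if and only if it admits a strongly convergent one. This happens exactly when the class contains no dilation and all its fixed point sets are convex. Finally, for $\kappa<3/5$, we cross the barrier by choosing the weights adaptively.

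**Keywords.** Krasnosel'skiĭ–Mann iteration, inertial method, strong convergence, strict pseudocontraction, fixed point problem.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65J15.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. For $T:\mathcal H\to\mathcal H$, we write $F=I-T$ and denote the set of fixed points by $\mathrm{Fix}(T)$. Given $x,y\in\mathcal H$, we put $\Delta x=x-y$, and $\Delta G=G(x)-G(y)$ for any function $G$. Thus $T$ is *nonexpansive* when $\|\Delta T\|\le\|\Delta x\|$ for all $x,y$.

The basic method for finding a fixed point of such a mapping is the Krasnosel'skiĭ–Mann (KM) iteration [19, 21],
$$x^{k+1}=(1-\lambda_k)x^k+\lambda_kT(x^k).$$
Many variants add averaging or inertia [2, 9, 12]. Lv and Mo [20] recently combined the two:
$$
\begin{cases}
y^{k+1}=(1-\mu)x^k+\mu y^k,\\
z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\
x^{k+1}=(1-\lambda)y^{k+1}+\lambda T(z^{k+1}).
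\end{cases}\tag{1.1}
$$
They studied weak convergence for nonexpansive mappings, and named wider classes of mappings and strong convergence as the next goals. We ask how far any scheme of this kind can go in these two directions.

A *prescribed iteration* on $\mathcal H$ consists of vectors $u^k\in\mathcal H$, real numbers $a_{kj}$ and indices $k_1<k_2<\cdots$, all independent of $T$. It generates
$$x^k=u^k-\sum_{j<k}a_{kj}F(x^j),\qquad k\ge0,\tag{1.2}$$
and its *outputs* are the points $x^{k_n}$. It *converges weakly on a class* $\mathcal C$ if the outputs converge weakly to a point of $\mathrm{Fix}(T)$ for every $T:\mathcal H\to\mathcal H$ in $\mathcal C$ with $\mathrm{Fix}(T)\neq\emptyset$. The data may depend on the class.

By induction, (1.2) covers every scheme that forms predetermined linear combinations of earlier points, their images and fixed vectors. Examples are (1.1), the iterations of Halpern [16] and Ishikawa [17], and the fast KM iteration [2]. There is no restriction on the memory or on the size and sign of the coefficients. Nothing is required of the points that are not outputs.

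A useful scale of classes is $\mathcal S(p,\kappa)$, for $p\ge1$ and $\kappa\in(0,1)$, defined by
$$\|\Delta T\|^p\le\|\Delta x\|^p+\kappa^p\|\Delta F\|^p\qquad\forall\,x,y.\tag{1.3}$$
For $p=2$ these are the strict pseudocontractions of Browder and Petryshyn [4], for which KM with a suitable relaxation converges weakly. Our results are as follows.

1. In infinite dimension, no prescribed iteration converges weakly on $\mathcal S(1,\kappa)$, however small $\kappa$ is. For every $p>1$, an explicit one converges strongly on $\mathcal S(p,\kappa)$ (Theorems 3.1 and 4.2, Corollary 7.1).
2. We settle the existence of a convergent prescribed iteration, in infinite dimension, for every class that is defined by homogeneous quadratic two-point inequalities, has a common Lipschitz constant and contains the nonexpansive mappings. The answer can be read from the $2\times2$ matrices in the class (Theorem 5.2).
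3. For $\kappa<3/5$, a method with adaptive convex weights converges strongly on $\mathcal S(1,\kappa)$ (Theorem 6.1). Adaptivity therefore changes which classes can be solved at all.

We now describe the closest earlier work. Strongly convergent iterations for Lipschitz pseudocontractions go back to Bruck [5]; see also [8]. Beyond monotonicity of $F$, the main known case is cohypomonotonicity, $\langle\Delta F,\Delta x\rangle\ge-c\|\Delta F\|^2$ [10]. Alacaoglu, Kim and Wright [1] treat it by explicit methods when $c\,\mathrm{Lip}(F)<1$. For fixed point equations, Theorem 4.2 covers these cases. It also covers $\mathcal S(p,\kappa)$ for $1<p<2$, which lies in no cohypomonotone class. Diakonikolas [11] obtains small residuals for other classes of expansive mappings, whereas our subject is convergence of the iterates. The classical counterexamples [7, 14] concern the KM iteration itself, while Theorem 3.1 applies to all schemes (1.2).

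Section 2 collects three lemmas. Sections 3 and 4 prove the negative and positive results, and Section 5 combines them into the classification. Section 6 treats adaptive weights, and Section 7 returns to (1.3).

## 2. Preliminaries

We fix some further notation.

1. Weak and strong convergence are written $\rightharpoonup$ and $\to$.
2. For $\tau>0$, set $c_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$. Also, $[t]_+=\max\{t,0\}$.
3. For $\eta\in(0,1)$ and $\ell>0$, the class $\mathcal A(\eta,\ell)$ consists of the mappings $T$ for which $F$ is $\ell$-Lipschitz and
$$\langle\Delta F,\Delta x\rangle\ge-\eta\|\Delta F\|\|\Delta x\|\qquad\forall\,x,y.\tag{2.1}$$

The first lemma adapts the Baire category proof of the Vitali–Hahn–Saks theorem.

**Lemma 2.1.** *Let $\mathcal G$ be the set of $1$-Lipschitz functions $g:[-1,1]\to\mathbb R$ with $g(0)=0$. Let each $S_n$ be a finite linear combination of point evaluations. If $S(g)=\lim_nS_n(g)$ exists in $\mathbb R$ for every $g\in\mathcal G$, then $S(c_\tau)\to0$ as $\tau\downarrow0$.*

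*Proof.* Fix $\varepsilon>0$. The space $\mathcal G$ is complete in the uniform metric and is covered by the closed sets
$$\mathcal G_N=\{g\in\mathcal G:|S_n(g)-S_N(g)|\le\varepsilon\ \text{ for all }n\ge N\}.$$
So some $\mathcal G_N$ has an interior point $g$ relative to $\mathcal G$. Put $g_\tau=g-g\circ c_\tau$.

On $[-\tau,\tau]$, the functions $g_\tau$ and $g_\tau+c_\tau$ equal $0$ and $t$, respectively. On either side of this interval they differ from $g$ by constants. Both therefore belong to $\mathcal G$, and both are within $2\tau$ of $g$. For small $\tau$ they lie in $\mathcal G_N$, and subtraction gives $|S(c_\tau)-S_N(c_\tau)|\le2\varepsilon$. Since $S_N(c_\tau)\to0$, the claim follows. □

**Lemma 2.2.** *A nonempty finite set $V\subset\mathcal H$ lies in a unique smallest closed ball. Its center $c$ belongs to the convex hull of $V$, and its radius $r$ satisfies*
$$\max_{x\in V}\|y-x\|^2\ge r^2+\|y-c\|^2\qquad\forall\,y\in\mathcal H.$$

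*Proof.* The left side is $\|y\|^2$ plus a continuous convex function of $y$. Strong convexity gives the unique minimizer $c$ and the inequality. Projecting $c$ onto the convex hull of $V$ increases none of its distances to points of $V$, so $c$ lies in that hull. □

**Lemma 2.3.** *If (2.1) holds with $\eta\in(0,1)$, then for all $s>0$,*
$$\|s\Delta x+\Delta F\|\ge\sqrt{1-\eta^2}\,s\|\Delta x\|,\qquad
\|s\Delta x-\Delta F\|\le\sqrt{\tfrac{1+\eta}{1-\eta}}\,\|s\Delta x+\Delta F\|.$$

*Proof.* Put $a=s\|\Delta x\|$ and $b=\|\Delta F\|$. Then $\|s\Delta x+\Delta F\|^2\ge a^2+b^2-2\eta ab$. The right side is at least $(1-\eta^2)a^2$, and also at least $(1-\eta)(a^2+b^2)$. Similarly, $\|s\Delta x-\Delta F\|^2\le(1+\eta)(a^2+b^2)$. □

## 3. A Barrier for Prescribed Iterations

We show that an arbitrarily small angular defect in the monotonicity of $F$ defeats every prescribed iteration.

**Theorem 3.1.** *Let $\eta\in(0,1)$ and $\ell>0$.*

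*(i) If $\dim\mathcal H=\infty$, no prescribed iteration on $\mathcal H$ converges weakly on $\mathcal A(\eta,\ell)$.*

*(ii) Suppose that $\dim\mathcal H=d+1$ with $1\le d<\infty$, and that a prescribed iteration converges on $\mathcal A(\eta,\ell)$. Let $u$ be its limit for $T=I$. Then there is $T\in\mathcal A(\eta,\ell)$ with $\operatorname{dist}(u,\mathrm{Fix}(T))=1$ for which the limit is at distance at least $\eta\sqrt d/6$ from $u$.*

The idea is to force moves of lengths $\beta_i$ in orthogonal directions, each at a much smaller residual scale than the last. A fixed point exists when $\sum\beta_i^2<\infty$. One extra coordinate records a fixed fraction of every move, and so records a multiple of $\sum\beta_i$. That separated scales add in the $\ell^1$ sense is familiar from Kalton's work on Lipschitz-free spaces [18].

*Proof.* Suppose that (1.2) converges weakly on $\mathcal A(\eta,\ell)$. Taking $T=I$ gives $u^{k_n}\rightharpoonup u$ for some $u$.

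In case (i), put $d=\infty$ and $\beta_i=1/i$. In case (ii), put $\beta_i=1/\sqrt d$. Below, $i$ ranges over the positive integers not exceeding $d$. Choose orthonormal vectors $e_0,e_1,\dots$, and set
$$\xi_i(x)=\langle x-u,e_i\rangle+\beta_i,\qquad\theta=\eta/3.$$

*Step 1: a family of mappings.* Let $\{\gamma_i\}$ and $\{\tau_i\}$ be positive nonincreasing sequences with $\tau_0=1$ and
$$\gamma_i\le2^{-i}\min\{\theta,\ell/4\}\,\tau_{i-1}.\tag{3.1}$$
Define recursively, starting from $\chi_1=1$,
$$\chi_i(x)=\Big[1-\max_{1\le l<i}\frac{|f_l(x)|}{\tau_l}\Big]_+,\qquad f_i(x)=\gamma_i\,\chi_i(x)\,c_1(\xi_i(x)).$$
Thus $|f_i|\le\gamma_i\le1$, and $f_i$ is a function of $\xi_1,\dots,\xi_i$. Its definition involves only $\gamma_1,\dots,\gamma_i$ and $\tau_1,\dots,\tau_{i-1}$.

For $1\le N\le d$, possibly $N=\infty$, put $B=\sum_{i\le N}f_ie_i$. Let $\varphi:\mathcal H\to\mathbb R$ vanish wherever $B$ does and satisfy $|\Delta\varphi|\le2\|\Delta B\|$. Define
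$$F=B+\theta\varphi\,e_0,\qquad T=I-F.\tag{3.2}$$
We claim that
$$T\in\mathcal A(\eta,\ell),\qquad \mathrm{Fix}(T)=\{x:\xi_i(x)=0\text{ for all }i\le N\}\ne\emptyset.\tag{3.3}$$

Write $\Delta B=P+Q$, where
$$P=\sum_{i\le N}\gamma_i\chi_i(x)\,\Delta(c_1\circ\xi_i)\,e_i,\qquad
Q=\sum_{i\le N}\gamma_i\,c_1(\xi_i(y))\,\Delta\chi_i\,e_i.$$
Since $c_1$ is nondecreasing and $1$-Lipschitz, $\langle P,\Delta x\rangle\ge0$ and $\|P\|\le\frac\ell4\|\Delta x\|$. Also $|\Delta\chi_i|\le\|\Delta B\|/\tau_{i-1}$, so (3.1) gives $\|Q\|\le\theta\|\Delta B\|$. As $\theta<1/3$, it follows that
$$\|\Delta B\|\le\tfrac38\ell\|\Delta x\|,\qquad
\|\Delta B\|\le\|\Delta F\|\le\tfrac53\|\Delta B\|\le\ell\|\Delta x\|.$$
Moreover,
$$\langle\Delta F,\Delta x\rangle\ge-(\|Q\|+\theta|\Delta\varphi|)\|\Delta x\|\ge-3\theta\|\Delta B\|\|\Delta x\|\ge-\eta\|\Delta F\|\|\Delta x\|.$$

The mappings $F$ and $B$ have the same zeros. If $f_l(x)=0$ for all $l<i$, then $\chi_i(x)=1$, so $f_i(x)=0$ is equivalent to $\xi_i(x)=0$. This identifies $\mathrm{Fix}(T)$, which contains $u-\sum_i\beta_ie_i$. Hence (3.3) holds.

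*Step 2: choice of the parameters.* Start with any $\gamma_1$ allowed by (3.1). Suppose that $\gamma_1,\dots,\gamma_i$ and $\tau_1,\dots,\tau_{i-1}$ have been chosen. For every mapping (3.2) with $N\ge i$, the iterates satisfy
$$\xi_l(x^k)=\xi_l(u^k)-\sum_{j<k}a_{kj}f_l(x^j),\qquad l\le i.\tag{3.4}$$
This is a closed recursion for the first $i$ coordinates. Hence the numbers $f_i(x^j)$ do not depend on $N$, on $\varphi$, or on the parameters still to be chosen. We may therefore define
$$S^i_n(g)=\sum_{j<k_n}a_{k_nj}\,g(f_i(x^j)),\qquad g\in\mathcal G.$$

Apply the assumed convergence to (3.2) with $N=i$ and $\varphi=g\circ f_i$. For this mapping,
$$\theta S_n^i(g)=\langle u^{k_n}-x^{k_n},e_0\rangle.$$
So $S^i(g)=\lim_nS_n^i(g)$ exists for every $g\in\mathcal G$. By (3.3), $\xi_i(x^{k_n})\to0$, and (3.4) then gives $S^i(\mathrm{id})=\beta_i$.

By Lemma 2.1, we can choose $\tau_i\in(0,\tau_{i-1}]$ so that $g_i=\mathrm{id}-c_{\tau_i}\in\mathcal G$ satisfies
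$$S^i(g_i)>\beta_i/2.\tag{3.5}$$
Next choose $n_i\ge i$ such that
$$S^l_{n_i}(g_l)\ge\beta_l/2\qquad\text{for all }l\le i.\tag{3.6}$$
If $i<d$, choose $\gamma_{i+1}\in(0,\gamma_i]$ satisfying (3.1) and
$$\gamma_{i+1}\sum_{j<k_{n_i}}|a_{k_{n_i}j}|\le1.\tag{3.7}$$
This completes the recursive choice.

*Step 3: the final mapping.* Take $N=d$ and $\varphi=\sum_ig_i\circ f_i$. If $g_i(f_i(x))\ne0$, then $|f_i(x)|>\tau_i$, and so $f_l(x)=0$ for all $l>i$. Thus at most one term of $\varphi$ is nonzero at each point. Consequently $\Delta\varphi$ has at most two nonzero terms, and $|\Delta\varphi|\le2\|\Delta B\|$. Clearly $\varphi$ vanishes where $B$ does, so Step 1 applies.

In case (ii), (3.3) gives $\operatorname{dist}(u,\mathrm{Fix}(T))=1$. By (3.5),
$$\lim_n\langle u-x^{k_n},e_0\rangle=\theta\sum_{i=1}^dS^i(g_i)\ge\frac{\eta\sqrt d}{6}.$$

In case (i), the tail $\sum_{l>i}g_l\circ f_l$ is bounded in absolute value by $\gamma_{i+1}$. For $k=k_{n_i}$, (3.6) and (3.7) give
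$$\langle u^k-x^k,e_0\rangle=\theta\sum_{j<k}a_{kj}\varphi(x^j)\ge\theta\Big(\frac12\sum_{l=1}^i\frac1l-1\Big).$$
The right side tends to infinity, although both $u^{k_n}$ and $x^{k_n}$ converge weakly. This is a contradiction. □

**Remark 3.2.** Each mapping used in the proof has a closed affine fixed point set. Also, $F$ sends weakly convergent sequences to strongly convergent ones, because the series for $B$ converges uniformly and $|\Delta\varphi|\le2\|\Delta B\|$. So the theorem remains true if one adds the customary hypotheses that $\mathrm{Fix}(T)$ is convex and $I-T$ is demiclosed.

**Remark 3.3.** Theorem 3.1 also holds with implicit steps, that is, when the sum in (1.2) includes $j=k$ with $a_{kk}\ge0$. For the mappings (3.2), each $\xi_i(x^k)$ is determined successively by a scalar equation whose left side $t+a_{kk}\gamma_i\chi_ic_1(t)$ is an increasing bijection of $\mathbb R$. The corrections are at most $a_{kk}\gamma_i$, and the remaining coordinates are then explicit. Thus (3.4) is still a closed recursion with a unique solution, and the proof is unchanged. This covers inertial proximal point methods with arbitrary prescribed step sizes.

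## 4. The Binary Krasnosel'skiĭ–Mann Iteration

The sequence $y^{k+1}$ in (1.1) averages the iterates $x^{k-j}$. We average instead the iterates whose indices are obtained by setting the last $j$ binary digits of $k$ to zero. Write $[k]_j=2^j\lfloor k/2^j\rfloor$.

**Algorithm (bKM).** Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $T:C\to C$. Choose $\lambda\in(0,1)$ and $w_j\ge0$ with $\sum_{j\ge0}w_j\le1$. From $x^0\in C$, compute
$$
\begin{cases}
y^{k+1}=x^0+\sum_{j\ge0}w_j\big(x^{[k]_j}-x^0\big),\\
x^{k+1}=(1-\lambda)y^{k+1}+\lambda T(x^k).
\end{cases}\tag{4.1}
$$

The sum has $O(\log k)$ nonzero terms, and all points stay in $C$. Put
$$s_0=\frac{1-\lambda}{\lambda},\qquad h_j=s_0w_j,\qquad s_{j+1}=s_j-h_j.$$
We use the following conditions.

**(C1)** $T$ is $L$-Lipschitz with $L\ge1$. There is a function $\rho$ with $0<\rho(s)\le s$ such that
$$\|\Delta F+s\Delta x\|\ge\rho(s)\|\Delta x\|\qquad\forall\,s>0,\ x,y\in C.$$

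**(C2)** $\lambda\le1/(4L)$, all $s_j$ are positive, and $\delta_j:=h_j/\rho(s_j)\le1/5$.

**(C3)** $s_j\to0$ and $\delta_j\to0$.

If $\rho$ is continuous, (C2) and (C3) hold for $\lambda=1/(4L)$ and $h_j=\rho(s_j)/(j+5)$. Indeed, a positive limit of $s_j$ would keep $\rho(s_j)$ away from zero and force $\sum h_j=\infty$.

The iteration is a discrete method of continuity for the operators $F+s_jI$, with the levels visited as in a multigrid W-cycle. For nested iterations of this kind with monotone operators, see [13]. For the method of continuity with Lipschitz operators, see [6].

**Lemma 4.1.** *Assume (C1) and (C2). Set*
$$z^j=x^{2^j},\qquad d_j=\|F(z^j)+s_j(z^j-x^0)\|,\qquad E_j=d_j+h_j\|z^j-x^0\|.$$
*Then:*

*(i) $d_{j+1}\le E_j/2$;*

*(ii) $\|x^k-z^j\|\le\frac52E_j/\min_{i\le j}\rho(s_i)$ whenever $2^j\le k<2^{j+1}$.*

*Proof.* After a translation, assume $x^0=0$. Define
$$G_{j,m}(x)=F(x)+s_jx-\sum_{i\ge j}h_ix^{[m]_i},\qquad r^m=G_{0,m}(x^m).$$
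The mapping $G_{j,m}$ depends on $m$ only through $[m]_j$, and
$$G_{j+1,m}(x)=G_{j,m}(x)-h_j(x-x^{[m]_j}).\tag{4.2}$$
In particular, $r^m=G_{j,m}(x^m)=G_{j+1,m}(x^m)$ when $2^j$ divides $m$.

We prove by induction on $j$ that
$$\|G_{j,m}(x^{m+2^j})\|\le\tfrac14\|r^m\|\qquad\text{whenever }2^j\mid m.\tag{4.3}$$
From (4.1), we have $\lambda r^m=x^m-x^{m+1}$ and $G_{0,m}(x^{m+1})=T(x^m)-T(x^{m+1})$. Since $\lambda L\le1/4$, this proves (4.3) for $j=0$.

Assume (4.3) for $j$. Let $2^j\mid m$ and $m'=m+2^j$. By (C1),
$$\rho(s_j)\|x^{m'}-x^m\|\le\|G_{j,m}(x^{m'})-r^m\|\le\tfrac54\|r^m\|.\tag{4.4}$$
Combining (4.2)–(4.4) with $\delta_j\le1/5$ gives
$$\|G_{j+1,m}(x^{m'})\|\le\tfrac12\|r^m\|.\tag{4.5}$$
If $2^{j+1}\mid m$, then $G_{j+1,m}=G_{j+1,m'}$, and (4.5) reads
$$\|r^{m'}\|\le\tfrac12\|r^m\|.\tag{4.6}$$
In this case, (4.5) applied to $m'$ yields
$$\|G_{j+1,m}(x^{m+2^{j+1}})\|\le\tfrac12\|r^{m'}\|\le\tfrac14\|r^m\|.$$
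This completes the induction.

For $m=2^j$ we have $G_{j+1,m}=F+s_{j+1}I$, so $\|r^m\|\le E_j$. Now (4.5) gives (i).

For (ii), pass from $2^j$ to $k$ by adding the remaining binary digits of $k$ in decreasing order. By (4.6), each addition at least halves $\|r^m\|$. Summing (4.4) over these additions gives (ii). □

**Theorem 4.2.** *Assume (C1)–(C3) and $\mathrm{Fix}(T)\neq\emptyset$.*

*(i) If $\limsup_{s\downarrow0}\rho(s)/s=1$, then $\mathrm{Fix}(T)$ is convex. Moreover, there are indices $k_n$, depending only on $\rho$ and the parameters, such that $x^{k_n}$ converges strongly to the fixed point nearest to $x^0$.*

*(ii) If $\lim_{s\downarrow0}\rho(s)/s=1$, the whole sequence $\{x^k\}$ converges strongly to that point.*

*Proof. Step 1: the regularized residual.* Fix $q\in\mathrm{Fix}(T)$ and put $R=\|x^0-q\|$. By (C1), $\rho(s_j)\|z^j-q\|\le d_j+s_jR$. Since $h_j=\delta_j\rho(s_j)\le\delta_js_j$, we obtain
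$$E_j\le\tfrac65d_j+2\delta_js_jR,\qquad s_{j+1}\ge\tfrac45s_j.$$
Lemma 4.1(i) now gives
$$\frac{d_{j+1}}{s_{j+1}}\le\frac34\,\frac{d_j}{s_j}+\frac54\delta_jR.$$
As $\delta_j\to0$, it follows that
$$d_j/s_j\to0,\qquad E_j/s_j\to0.\tag{4.7}$$

*Step 2: choice of the outputs.* Define
$$\varepsilon(s)=\inf_{\sigma>0}\max\Big\{\frac s\sigma,\ \frac{\sigma^2-\rho(\sigma)^2}{\sigma s}\Big\}.$$
Squaring (C1) at $\sigma$ and dividing by $\sigma s$, we find that
$$\langle\Delta F/s,\Delta x\rangle\ge-\varepsilon(s)\big(\|\Delta F/s\|^2+\|\Delta x\|^2\big).\tag{4.8}$$

Let $\alpha\in(0,1)$. Under the hypothesis of (i), there are arbitrarily small $\sigma<s_0$ with $\sigma^2-\rho(\sigma)^2\le\alpha^2\sigma^2$. The first $j$ with $s_j\le\alpha\sigma$ satisfies $s_j>\frac45\alpha\sigma$, and hence $\varepsilon(s_j)\le\frac54\alpha$. We can therefore choose $j_1<j_2<\cdots$ with $\varepsilon(s_{j_n})\to0$.

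Under the hypothesis of (ii), the choice $\sigma=s_j/\alpha$ gives $\varepsilon(s_j)\le\alpha$ for all large $j$. In that case we take $j_n=n$.

Put $k_n=2^{j_n}$, $v^n=x^{k_n}$ and $t_n=s_{j_n}$. By (4.7),
$$F(v^n)/t_n=x^0-v^n+o(1).\tag{4.9}$$

*Step 3: strong convergence.* We adapt Browder's argument [3]. Applying (4.8) to $v^n$ and $q$, and using (4.9), gives
$$\|v^n-q\|^2\le(R+o(1))\|v^n-q\|+o(1)\big(1+\|v^n-q\|^2\big).$$
So $\{v^n\}$ and $\{F(v^n)/t_n\}$ are bounded, and $F(v^n)\to0$.

Let $v^{n_l}\rightharpoonup z$. Apply (4.8) with $s=t_n$ to $v^n$ and $v^{n_l}$, and let $l\to\infty$ with $n$ fixed. We obtain
$$\langle F(v^n)/t_n,v^n-z\rangle\ge-M\varepsilon(t_n),$$
where $M$ does not depend on $n$. By (4.9),
$$\|v^n-z\|^2\le\langle x^0-z,v^n-z\rangle+o(1).$$
Thus $v^{n_l}\to z$, and $z\in\mathrm{Fix}(T)$ by continuity.

Now apply (4.8) to $v^{n_l}$ and an arbitrary fixed point, and pass to the limit:
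$$\langle x^0-z,q-z\rangle\le0\qquad\forall\,q\in\mathrm{Fix}(T).\tag{4.10}$$
This implies $\|x^0-q\|^2\ge\|x^0-z\|^2+\|z-q\|^2$, so $z$ is the unique fixed point nearest to $x^0$. Every subsequence of $\{v^n\}$ has a further subsequence converging strongly to this point. Hence $v^n\to z$.

If $x^0$ is a convex combination of fixed points, (4.10) gives $x^0=z$. So $\mathrm{Fix}(T)$ is convex, and (i) is proved.

In case (ii), $\inf_j\rho(s_j)/s_j>0$. Lemma 4.1(ii) and (4.7) show that $\max_{2^j\le k<2^{j+1}}\|x^k-z^j\|\to0$. Since $z^j\to z$, the whole sequence converges. □

## 5. Classification of Quadratic Classes

A *quadratic class* $\mathcal C$ consists of all self-mappings of real Hilbert spaces that satisfy a given family, finite or infinite, of inequalities
$$\alpha\|\Delta F\|^2+\beta\langle\Delta F,\Delta x\rangle+\gamma\|\Delta x\|^2\ge0\qquad\forall\,x,y.$$
We call it *admissible* if its members have a common Lipschitz constant and it contains all nonexpansive mappings. A *dilation* is a mapping $tI$ with $t>1$ on a nonzero space.

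Following the scaled relative graph viewpoint of Ryu, Hannah and Yin [22], we describe $\mathcal C$ by the closed convex set
$$K=\{(X,Y):Y\ge X^2,\ \ \alpha Y+\beta X+\gamma\ge0\text{ for every triple in the family}\}.$$
A mapping belongs to $\mathcal C$ exactly when
$$\Big(\frac{\langle\Delta F,\Delta x\rangle}{\|\Delta x\|^2},\frac{\|\Delta F\|^2}{\|\Delta x\|^2}\Big)\in K\qquad\forall\,x\ne y.\tag{5.1}$$
Each point of $K$ is realized on $\mathbb R^2$ by letting $F$ be multiplication by a complex number $\zeta$ with $\operatorname{Re}\zeta=X$ and $|\zeta|^2=Y$. So for an admissible class, $K$ is compact and contains $(t,t^2)$ for $0\le t\le2$. Define
$$\rho_{\mathcal C}(s)=\min_{(X,Y)\in K}\sqrt{Y+2sX+s^2}.$$
The expression being minimized is $|\zeta+s|$. The function $\rho_{\mathcal C}$ is continuous and satisfies $0\le\rho_{\mathcal C}(s)\le s$. It vanishes at $s>0$ exactly when $(-s,s^2)\in K$, that is, when $(1+s)I\in\mathcal C$.

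**Lemma 5.1.** *If $\mathcal C$ is admissible and $\limsup_{s\downarrow0}\rho_{\mathcal C}(s)/s<1$, then $\mathcal A(\eta,\ell)\subset\mathcal C$ for some $\eta\in(0,1)$ and $\ell>0$.*

*Proof.* Choose $b\in(0,1)$ and $\sigma>0$ with $\rho_{\mathcal C}(s)\le(1-b)s$ on $(0,\sigma]$. Put $\ell=\min\{b\sigma,2\}$ and $\eta=b^2/4$.

Let $0<t\le\ell$ and $s=t/b$. Some $(X,Y)\in K$ has $|\zeta+s|\le(1-b)s$. Hence $X\le-t$ and $t^2\le Y\le4s^2$. Since $K$ is convex and contains the origin, it contains $(t^2X/Y,t^2)$, and $t^2X/Y\le-\eta t$. It also contains $(t,t^2)$. Therefore $[-\eta t,t]\times\{t^2\}\subset K$, and (5.1) gives the claim. □

**Theorem 5.2.** *For an admissible quadratic class $\mathcal C$, the following are equivalent.*

*(a) On some infinite-dimensional Hilbert space, some prescribed iteration converges weakly on $\mathcal C$.*

*(b) There are parameters and output indices for bKM with the following property. On every Hilbert space, for every $T\in\mathcal C$ with $\mathrm{Fix}(T)\neq\emptyset$ and every $x^0$, the outputs converge strongly to the fixed point nearest to $x^0$.*

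*(c) $\mathcal C$ contains no dilation, and $\mathrm{Fix}(T)$ is convex for every $T\in\mathcal C$.*

*(d) $\mathcal C$ contains no dilation and no matrix $\begin{pmatrix}1&b\\0&t\end{pmatrix}$ with $b\ne0$ and $t\in\mathbb R$.*

*(e) $\rho_{\mathcal C}(s)>0$ for all $s>0$, and $\limsup_{s\downarrow0}\rho_{\mathcal C}(s)/s=1$.*

*Proof.* Theorem 4.2, with $\rho=\rho_{\mathcal C}$, shows that (e) implies (b) and (c). Clearly (b) implies (a).

*(a) implies (e).* The condition on the upper limit follows from Lemma 5.1 and Theorem 3.1(i). Suppose that $\rho_{\mathcal C}(s)=0$ for some $s>0$. Then $K$ contains the segment joining $(-s,s^2)$ to $(2,4)$.

Choose orthonormal vectors $\{e_i\}_{i\in\mathbb Z}$. Let $U$ be the orthogonal operator with $Ue_i=e_{i+1}$ that is the identity on their orthogonal complement. Set
$$A=cI+rU,\qquad c=1-s/2,\qquad r=1+s/2.$$
Since $\|Ax-cx\|=r\|x\|$, the points (5.1) for $F=A$ satisfy $Y-2cX+c^2=r^2$ and $Y\ge X^2$. They therefore lie on the segment above. So both $F(x)=Ax$ and $\widetilde F(x)=Ax-e_0$ define members of $\mathcal C$. As $|c|<r$, the operator $A$ is invertible, and their unique fixed points are $0$ and
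$$q=A^{-1}e_0=\frac1r\sum_{i\ge0}(-c/r)^ie_{-i-1}.$$
By induction in (1.2), the difference of the two sequences of iterates stays in $\operatorname{span}\{e_i:i\ge0\}$. No subsequence of it can converge weakly to $q$, because $\langle q,e_{-1}\rangle\ne0$. This contradicts (a).

*(e) implies (d).* Dilations are excluded because $\rho_{\mathcal C}>0$. Suppose that $\mathcal C$ contains the displayed matrix with $b\ne0$. For $x=(1,\alpha s)$,
$$\lim_{s\downarrow0}\frac{\|Fx+sx\|^2}{s^2\|x\|^2}=(1-b\alpha)^2+(1-t)^2\alpha^2.$$
This is less than $1$ for small $\alpha$ with $b\alpha>0$, contradicting (e).

*Each of (c) and (d) implies (e).* The absence of dilations gives $\rho_{\mathcal C}>0$. If the upper limit were less than $1$, Lemma 5.1 would give $\mathcal A(\eta,\ell)\subset\mathcal C$. For $\theta\in(0,1)$, consider on $\mathbb R^2$
$$F_1(x_1,x_2)=\theta\,(0,\ x_2-\theta|x_1|),\qquad F_2(x_1,x_2)=(\theta^2x_2,\ \theta x_2).$$
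Both are $2\theta$-Lipschitz and satisfy (2.1) with $\theta$ in place of $\eta$. For small $\theta$, both $I-F_1$ and $I-F_2$ thus belong to $\mathcal C$. The first has the nonconvex fixed point set $\{x_2=\theta|x_1|\}$, contrary to (c). The second is a matrix excluded by (d). □

## 6. Adaptive Weights

We now allow the weights of the convex combinations to depend on inner products of the computed points. The construction iterates centers of smallest balls, in the spirit of the existence theorem of Goebel and Kirk [15].

**Theorem 6.1.** *Let $L\ge1$ and $0<\eta<3/5$. There is a method, depending only on $L$ and $\eta$, with the following properties for every $L$-Lipschitz $T:\mathcal H\to\mathcal H$ that satisfies (2.1) and has a fixed point, and for every $x^0$.*

*(i) Each output is an adaptively chosen convex combination of $x^0$ and values of $T$, obtained from finitely many evaluations.*

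*(ii) The outputs converge strongly to a fixed point $z$ with $\|z-x^0\|\le M_\eta\operatorname{dist}(x^0,\mathrm{Fix}(T))$, where $M_\eta$ depends only on $\eta$.*

*Proof. Step 1: resolvents.* By Lemma 2.3, (C1) holds with $\rho(s)=\sqrt{1-\eta^2}\,s$. Fix $s\in(0,1]$ and $u\in\mathcal H$. Run bKM from $u$ with
$$\lambda=1/(4L),\qquad h_j=\min\{\rho(s_j)/5,\ s_j-s\}.$$
For all large $j$ we have $s_j=s$ and $h_j=0$, so $d_{j+1}\le d_j/2$ by Lemma 4.1. By (C1), $\{z^j\}$ is a Cauchy sequence. Its limit $J_su$ is the unique solution of $F(x)+s(x-u)=0$, and $\|z^j-J_su\|\le d_j/\rho(s)$ once $s_j=s$. Thus $J_su$ can be approximated to any given accuracy, in finitely many steps, by convex combinations of $u$ and values of $T$.

Put $\Lambda=\sqrt{(1+\eta)/(1-\eta)}$, so that $1<\Lambda<2$. By Lemma 2.3, $2J_s-I$ is $\Lambda$-Lipschitz, and hence $J_s$ is $2$-Lipschitz. The same lemma, applied to $J_su$ and any $y$, gives
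$$\Big\|J_su-\frac{u+y}2\Big\|\le\frac\Lambda2\|u-y\|+\frac{3}{2s}\|F(y)\|.\tag{6.1}$$

*Step 2: contraction of radii.* Choose $\mu\in(0,1)$ with $\nu:=\Lambda/2+3\mu<1$. Let $\Gamma_Nu$ and $r_N(u)$ be the center and radius of the smallest ball containing
$$V_N(u)=\{u,J_\mu u,J_{\mu^2}u,\dots,J_{\mu^N}u\}.$$
Taking $y\in\mathrm{Fix}(T)$ in (6.1) shows that $r_N(u)\le\operatorname{dist}(u,\mathrm{Fix}(T))$.

Next let $u'=\Gamma_Nu$ and $y=J_{\mu^N}u$. Then $\|u'-y\|\le r_N(u)$ and $\|F(y)\|\le2\mu^Nr_N(u)$. By (6.1), the set $V_{N-1}(u')$ lies in the ball of radius $\nu r_N(u)$ about $(u'+y)/2$. Hence
$$r_{N-1}(\Gamma_Nu)\le\nu\,r_N(u).\tag{6.2}$$

*Step 3: convergence of centers.* The radii $r_N(u)$ increase to a finite limit $r(u)$. For $N'\ge N$, Lemma 2.2 gives
$$\|\Gamma_{N'}u-\Gamma_Nu\|^2\le r_{N'}(u)^2-r_N(u)^2.$$
So $\Gamma_Nu$ converges to a point $\Gamma u$, and every $V_N(u)$ lies within $r(u)$ of $\Gamma u$.

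If $u_n\to u$ and $N_n\to\infty$, then $r_{N_n}(u_n)\to r(u)$, because each $J_s$ is $2$-Lipschitz. Another application of Lemma 2.2 yields
$$\|\Gamma_{N_n}u_n-\Gamma u\|^2\le\big(r(u)+2\|u_n-u\|\big)^2-r_{N_n}(u_n)^2\to0.\tag{6.3}$$

*Step 4: the method with exact resolvents.* Put $R=\operatorname{dist}(x^0,\mathrm{Fix}(T))$. For each $n$, define
$$v^{n,0}=x^0,\qquad v^{n,m+1}=\Gamma_{n-m}v^{n,m}\quad(0\le m<n),$$
and output $v^{n,n}$. By (6.2), $r_{n-m}(v^{n,m})\le\nu^mR$. Consequently, for $m<n$,
$$\|v^{n,n}-v^{n,m}\|\le\frac{\nu^mR}{1-\nu},\qquad\|v^{n,m}-J_\mu v^{n,m}\|\le2\nu^mR.\tag{6.4}$$
By (6.3) and induction, $v^{n,m}\to\Gamma^mx^0$ as $n\to\infty$, for each fixed $m$. The first bound in (6.4) then shows that $\{v^{n,n}\}$ is a Cauchy sequence. Its limit $z$ satisfies $\|z-\Gamma^mx^0\|\le\nu^mR/(1-\nu)$. The second bound gives $J_\mu z=z$, so $F(z)=0$. Taking $m=0$ gives (ii) with $M_\eta=1/(1-\nu)$.

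*Step 5: finitely many evaluations.* When computing the $n$th output, approximate each resolvent within $\epsilon_n>0$ as in Step 1. Let $b_m$ be the resulting error in $v^{n,m}$, so that $b_0=0$. At the next stage, the exact and computed finite sets are within Hausdorff distance $D=2b_m+\epsilon_n$. If $r\le R$ is the exact radius, Lemma 2.2 gives
$$b_{m+1}^2\le(r+2D)^2-r^2\le4D(R+D).$$
Choose $\epsilon_n$ so small that this recursion, with $n$ in place of $R$, forces $b_n\le1/n$. This choice does not depend on $T$, and for $n\ge R$ the computed output is within $1/n$ of $v^{n,n}$. Each center is a convex combination of the corresponding finite set, so (i) holds as well. □

## 7. Strict Pseudocontractions with Exponent $p$

We apply the preceding results to the classes (1.3).

**Corollary 7.1.** *Let $\kappa\in(0,1)$.*

*(i) Let $p>1$ and $m\ge5/\sqrt{1-\kappa^2}$, and choose*
$$\lambda=\frac{1-\kappa}{4(1+\kappa)},\qquad w_j=\frac{m}{(j+m)(j+m+1)}.$$
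*For every $T\in\mathcal S(p,\kappa)$ with a fixed point, the whole bKM sequence converges strongly to the fixed point nearest to $x^0$.*

*(ii) If $\dim\mathcal H=\infty$, no prescribed iteration converges weakly on $\mathcal S(1,\kappa)$.*

*(iii) If $\kappa<3/5$, the method of Theorem 6.1 converges strongly to a fixed point for every $T\in\mathcal S(1,\kappa)$ that has one.*

*Proof.* Every $T\in\mathcal S(p,\kappa)$ satisfies $\|\Delta T\|\le\|\Delta x\|+\kappa\|\Delta F\|$. Hence it is Lipschitz with constant $L=(1+\kappa)/(1-\kappa)$. Squaring the same inequality gives (2.1) with $\eta=\kappa$. This proves (iii).

For (i), divide all differences by $\|\Delta x\|$, so that $\|\Delta x\|=1$. If $\|\Delta F\|\ge2s$, then $\|\Delta F+s\Delta x\|\ge s$. Otherwise,
$$\|\Delta F+s\Delta x\|\ge1+s-\|\Delta T\|\ge s-(2s)^p.$$
Together with Lemma 2.3, this gives (C1) with
$$\rho(s)=\max\{\sqrt{1-\kappa^2}\,s,\ s-(2s)^p\},$$
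and $\rho(s)/s\to1$ as $s\downarrow0$. The stated weights give $s_j=s_0m/(j+m)$ and $h_j=s_j/(j+m+1)$. So (C2) and (C3) hold, and Theorem 4.2(ii) applies.

For (ii), every $T\in\mathcal A(\kappa/2,\kappa)$ satisfies
$$\|\Delta T\|^2=\|\Delta x\|^2-2\langle\Delta F,\Delta x\rangle+\|\Delta F\|^2\le\|\Delta x\|^2+2\kappa\|\Delta F\|\|\Delta x\|.$$
Thus $\mathcal A(\kappa/2,\kappa)\subset\mathcal S(1,\kappa)$, and Theorem 3.1(i) applies. □

**Example 7.2.** Let $1<p<2$ and $c=\kappa^p/(2p)$. For small $t>0$, let $F$ be multiplication on $\mathbb R^2$ by a complex number $\zeta$ with $|\zeta|=t$ and $\operatorname{Re}\zeta=-ct^p$. Then
$$|1-\zeta|^2=1+2ct^p+t^2\le1+4ct^p\le(1+\kappa^pt^p)^{2/p},$$
so $T\in\mathcal S(p,\kappa)$. However, $\langle\Delta F,\Delta x\rangle/\|\Delta F\|^2=-ct^{p-2}\to-\infty$ as $t\downarrow0$. Hence no cohypomonotonicity constant serves the whole class. Moreover, $|1-\lambda\zeta|>1$ for every $\lambda>0$, so each KM step from a nonzero point moves away from the fixed point.

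## 8. Conclusion

For admissible quadratic classes in infinite dimension, we have determined when convex combination, inertia and anchoring with prescribed coefficients can produce convergent iterates. Whenever any such scheme converges weakly on the class, the outputs of bKM converge strongly, using convex combinations alone. An arbitrarily small angular defect rules out all prescribed schemes, although adaptive weights still succeed for $\eta<3/5$.

We do not claim that $3/5$ is optimal or that the adaptive method is efficient. In finite dimension, Theorem 3.1(ii) forces large displacements but does not exclude convergence. Classes whose inequalities are imposed only at fixed points inherit the barrier when they contain some $\mathcal A(\eta,\ell)$, but they are not classified here.

## References

[1] A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.

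[2] R. I. Boţ and D.-K. Nguyen. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM Journal on Numerical Analysis*, 61:2813–2843, 2023.

[3] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Archive for Rational Mechanics and Analysis*, 24:82–90, 1967.

[4] F. E. Browder and W. V. Petryshyn. Construction of fixed points of nonlinear mappings in Hilbert space. *Journal of Mathematical Analysis and Applications*, 20:197–228, 1967.

[5] R. E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *Journal of Mathematical Analysis and Applications*, 48:114–126, 1974.

[6] T. Chaffey, A. Kharitenko, F. Forni, and R. Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580, 2024.

[7] C. E. Chidume and S. A. Mutangadura. An example on the Mann iteration method for Lipschitz pseudocontractions. *Proceedings of the American Mathematical Society*, 129:2359–2363, 2001.

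[8] C. E. Chidume and H. Zegeye. Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. *Proceedings of the American Mathematical Society*, 132:831–840, 2004.

[9] P. L. Combettes and L. E. Glaudin. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM Journal on Optimization*, 27:2356–2380, 2017.

[10] P. L. Combettes and T. Pennanen. Proximal methods for cohypomonotone operators. *SIAM Journal on Control and Optimization*, 43:731–742, 2004.

[11] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.

[12] Q. L. Dong, Y. J. Cho, and T. M. Rassias. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In *Applications of Nonlinear Analysis*, Springer Optimization and Its Applications 134. Springer, Cham, 2018.

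[13] Yu. L. Gaponenko. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Computational Mathematics and Mathematical Physics*, 26, 1986.

[14] A. Genel and J. Lindenstrauss. An example concerning fixed points. *Israel Journal of Mathematics*, 22:81–86, 1975.

[15] K. Goebel and W. A. Kirk. A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. *Studia Mathematica*, 47:135–140, 1973.

[16] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[17] S. Ishikawa. Fixed points by a new iteration method. *Proceedings of the American Mathematical Society*, 44:147–150, 1974.

[18] N. J. Kalton. Spaces of Lipschitz and Hölder functions and their applications. *Collectanea Mathematica*, 55:171–217, 2004.

[19] M. A. Krasnosel'skiĭ. Two remarks on the method of successive approximations. *Uspekhi Matematicheskikh Nauk*, 10:123–127, 1955.

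[20] F. Lv and F. Mo. Accelerated Krasnosel'skiĭ–Mann iteration via convex combination and inertial techniques. *Fixed Point Methods and Optimization*, 3(2):138–146, 2026.

[21] W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 4:506–510, 1953.

[22] E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 194:569–619, 2022.
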